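# Iterative regularization selects the model without the irrepresentable condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dual certificate the Chambolle–Pock algorithm converges to when its bias is polyhedral. We prove that it selects a non-degenerate one. For linear programs this holds for all step-sizes, under a positivity condition on the initialization. For general polyhedral biases it holds for all but countably many dual step-sizes, under a mild condition on the initial dual point. Consequently, at low noise, the early-stopped iterates have exactly the signs of any vector that Basis Pursuit identifies, and they approach the oracle least squares estimator geometrically. The irrepresentable condition, which the Lasso cannot do without, is not needed. We also compute to first order the time at which the model is lost.

## 1 Introduction

Two things are usually asked of an estimator built on a sparsity bias: it should be close to the unknown parameter, and it should have the same structure, such as its support and signs. For explicit penalization, the second requirement is much harder to meet. The Lasso is accurate at low noise whenever Basis Pursuit identifies the parameter, but it reliably recovers the signs only under the irrepresentable condition (Fuchs, 2004; Zhao and Yu, 2006; Wainwright, 2009).

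Guarantees for iterative regularization have a similar form. Osher et al. (2016) assume the irrepresentable condition. Gao et al. (2025) assume that the dual solution of the noiseless run is non-degenerate.

Molinari et al. (2020) showed that the early-stopped Chambolle–Pock (CP) algorithm regularizes for any convex bias. Their bounds are stated for an arbitrary dual solution, or *certificate*. There are usually many certificates, and the algorithm converges to a particular one, so it has a second implicit bias, on the dual side. This raises the question studied here: **which certificate does CP select, and what does this imply for the structure of the early-stopped iterates?**

We show that, for a polyhedral bias, the unmodified algorithm avoids the relative boundary of the set of certificates, as an interior point method would. Its iterates can only converge by oscillating, and there is no room to oscillate around a boundary point. Non-degeneracy thus becomes a conclusion instead of an assumption. It follows that early stopping recovers the model on instances where Tikhonov regularization fails for every value of its parameter.

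**Notation.** We write $\operatorname{ri}$ for the relative interior, $X^\dagger$ for the pseudoinverse, $X_S$ for the columns of $X$ indexed by $S$, and $P_T$ for the orthogonal projector onto $T$. Inequalities between vectors are componentwise.

## 2 Model selection, explicit and implicit regularization

Let $y=Xw^\star$, where $w^\star$ has support $S$ and signs $s\in\{\pm1\}^S$, and let $X_S$ be injective. We observe $y^\delta=y+\delta\xi$. Suppose that a Lasso solution
$$w^{(\lambda)}\in\operatorname{argmin}_w\ \tfrac12\|Xw-y^\delta\|^2+\lambda\|w\|_1$$
has the signs of $w^\star$. The optimality conditions for $v=(y^\delta-Xw^{(\lambda)})/\lambda$ give
$$v=(X_S^\dagger)^\top s+\tfrac{\delta}{\lambda}(\mathrm{Id}-X_SX_S^\dagger)\xi,\qquad \|X^\top v\|_\infty\le1. \tag{1}$$
The irrepresentable condition asks that $\max_{j\notin S}|X_j^\top(X_S^\dagger)^\top s|<1$. If this maximum exceeds $1$, then for at least one of the noises $\pm\xi$, (1) fails for all $\lambda$ and $\delta$.

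The obstruction is that Tikhonov regularization is tied to the certificate of minimal norm, which may saturate coordinates outside $S$. An iterative method can end at a different certificate.

## 3 Problem setting and algorithm

Let $X\in\mathbb R^{n\times p}$ be nonzero. Let $J:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be proper and *polyhedral*, meaning that its epigraph is a polyhedron. We assume that
$$\min_w J(w)\quad\text{s.t.}\quad Xw=y \tag{2}$$
has a solution $w^\star$. By linear programming duality it has a certificate, that is, a $\theta^\star$ with $-X^\top\theta^\star\in\partial J(w^\star)$.

Given $w_0$, $\theta_{-1}=\theta_0$ and step-sizes with $\varepsilon:=\sigma\tau\|X\|^2\in(0,1)$, the iterations are
$$w_{k+1}=\operatorname{prox}_{\tau J}\big(w_k-\tau X^\top(2\theta_k-\theta_{k-1})\big),\qquad \theta_{k+1}=\theta_k+\sigma(Xw_{k+1}-y). \tag{3}$$
Each step produces a subgradient
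$$g_{k+1}:=\tfrac1\tau(w_k-w_{k+1})-X^\top(2\theta_k-\theta_{k-1})\in\partial J(w_{k+1}). \tag{4}$$
The sequence $z_k:=(w_k,\theta_{k-1})$ converges to a solution–certificate pair $z_\infty=(w_\infty,\theta_\infty)$ (Appendix B). Hence $g_k\to g_\infty:=-X^\top\theta_\infty$.

A superscript $\delta$ denotes the run with the same initialization and step-sizes, on data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

We say that $w$ and $w'$ have the *same model* if $\partial J(w)=\partial J(w')$.

**Example (Sparse recovery).** For $J=\|\cdot\|_1$, the model is the sign vector.

**Example (Linear programming).** For $J=\langle c,\cdot\rangle+\iota_{\{w\ge0\}}$, the model is the support. Taking $c=(1,\dots,1)$ gives nonnegative sparse recovery.

**Example (Total variation).** In the lifted formulation of Molinari et al. (2020), $J(W,U)=\|U\|_1$ and $U=\nabla W$ is among the constraints. In the anisotropic case, the model is the signed set of jumps recorded in $U$.

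## 4 Theoretical analysis

We first identify the property of the limit that governs model selection. We then establish it for exact data and derive its consequences for noisy data. Proofs are in Appendix C.

### 4.1 Non-degenerate certificates

The limit is *non-degenerate* if
$$g_\infty\in\operatorname{ri}\partial J(w_\infty).$$
For the $\ell_1$ norm, this means that $|X_j^\top\theta_\infty|<1$ whenever $w_{\infty,j}=0$. For linear programs it is strict complementarity. Its role comes from the following standard fact.

**Lemma 1.** *Let $\bar w\in\operatorname{dom}J$, $G=\partial J(\bar w)$ and $T=(G-G)^\perp$.*

*(a) If $\partial J(w)$ meets $\operatorname{ri}G$, then $G\subset\partial J(w)$ and $w-\bar w\in T$.*

*(b) If $\bar g\in\operatorname{ri}G$, there is $\eta>0$ such that $g\in\partial J(w)$ and $\|w-\bar w\|+\|g-\bar g\|\le\eta$ imply $\partial J(w)=G$.*

For general $J$ we need a condition on $\theta_0$. Consider the finitely many polyhedra $G=\partial J(w)$, where $w$ solves (2). For each facet of each $G$, fix $h\in\operatorname{span}(G-G)$ and $\beta\in\mathbb R$ such that $\langle h,\cdot\rangle\le\beta$ on $G$, with equality exactly on that facet. We call $(h,\beta)$ a *wall*. We call $\theta_0$ *admissible* if
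$$\beta+\langle Xh,\theta_0\rangle\neq0\quad\text{for every wall.}$$

For the $\ell_1$ norm and lifted total variation, we can take $h$ to be a signed coordinate vector and $\beta=1$. So $\theta_0=0$ is always admissible.

For any $J$, if (2) has a unique solution, almost every $\theta_0$ is admissible. Indeed, a wall with $Xh=0$ and $\beta=0$ would make $w^\star+th$ a second solution for small $t>0$.

### 4.2 Exact case

The main tool says that the iterates never approach their limit from one side.

**Proposition 2 (Oscillation).** *Let $\varphi$ be an affine function with $\varphi(z_\infty)=0$. If $\varphi(z_k)\ge0$ for all large $k$, then $\varphi(z_k)=0$ for all large $k$.*

**Theorem 3 (Selection of the certificate).** *The limit of (3) is non-degenerate in each of the following cases.*

*(i) $J=\langle c,\cdot\rangle+\iota_{\{w\ge0\}}$ and $w_0/\tau+c+X^\top\theta_0>0$.*

*(ii) $J=\|\cdot\|_1$, $w_0=0$, $\theta_0=0$ and $\tau\ge3\sqrt p\,\|X^\dagger\|\,\|y\|/(1-\varepsilon)$.*

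*(iii) $J$ is any polyhedral function, $\theta_0$ is admissible, and $\sigma$ lies outside a countable set that depends on $(J,X,y,\tau,w_0,\theta_0)$.*

The theorem assumes neither uniqueness nor incoherence. Condition (i) can be met for every solvable linear program by choosing $w_0$ large. When $c>0$, it holds at the zero initialization.

The theorem also describes the primal limit when (2) has several solutions. Since $g_\infty$ is a subgradient at each of them, for $\ell_1$ and for linear programs the support of $w_\infty$ is the union of the supports of all solutions.

### 4.3 Inexact case

Suppose that (2) has a unique solution $w^\star$, and let $G=\partial J(w^\star)$ and $T=(G-G)^\perp$. Then $X$ is injective on $T$ (Appendix C.3), and we let $\mu>0$ be its smallest singular value there. An oracle knowing the model would compute
$$\hat w^\delta=\operatorname{argmin}\{\|Xw-y^\delta\|:\ w\in w^\star+T\}.$$
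Set $r=\sqrt{1-\sigma\tau\mu^2}$, with $r=0$ if $T=\{0\}$. Let $\Pi$ be the orthogonal projector onto $(XT)^\perp$.

**Theorem 4 (Model consistency).** *Assume that $w^\star$ is the unique solution of (2) and that one of the cases of Theorem 3 holds.*

*(a) There are $K,\kappa,C>0$, independent of $\delta$ and $y^\delta$, such that for all $K\le k\le\kappa/\delta$,*
$$\partial J(w_k^\delta)=\partial J(w^\star)\qquad\text{and}\qquad\|w_k^\delta-\hat w^\delta\|\le Cr^k.$$

*(b) Let $y^\delta=y+\delta\xi$, where $\xi$ is fixed and $\|\xi\|\le1$. Let $k_\delta$ be the first $k\ge K$ at which the model of $w^\delta_k$ differs from that of $w^\star$, with $k_\delta=\infty$ if there is none. Then*
$$\lim_{\delta\to0}\sigma\delta k_\delta=t^\star:=\sup\{t\ge0:\ g_\infty+tX^\top\Pi\xi\in G\}\in(0,\infty].$$

In particular, any stopping rule with $k(\delta)\to\infty$ and $\delta k(\delta)\to0$ selects the right model for small $\delta$.

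**Remark.** The result concerns the last iterate. The averages analyzed by Molinari et al. (2020) retain, barring cancellations, every coordinate that was ever active.

**Proof sketch.** Near the limit, polyhedrality gives $\langle w_i-w_\infty,g_k-g_\infty\rangle\le0$ for all pairs of times $i,k$. This inequality survives nonnegative combinations. It allows us to continue the generating function of the errors along the whole positive axis, where it tends to zero, and Proposition 2 follows.

At a degenerate limit, some nonnegative slack tends to zero, so it must vanish exactly at a finite time. In cases (i) and (ii) this is impossible, because the slack is at worst halved at each step. In case (iii) it forces $\sigma$ to be a root of one of countably many nonzero polynomials. Finally, the noisy run stays close to the exact one for a time of order $1/\delta$.

### 4.4 An example: sparse recovery

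For the $\ell_1$ norm, the result extends to infinite dimension.

**Corollary 5.** *Let $X$ be a bounded operator from $\mathbb R^p$ or $\ell_2(\mathbb N)$ to a Hilbert space. Let $J=\|\cdot\|_1$, $w_0=0$ and $\theta_0=0$. Suppose that $w^\star$, with finite support $S$, is the unique solution of (2) and has a certificate. Then, for every $\tau$ and all but countably many $\sigma<1/(\tau\|X\|^2)$, there are $K,\kappa,C>0$ such that for $K\le k\le\kappa/\delta$,*
$$\operatorname{sign}(w_k^\delta)=\operatorname{sign}(w^\star),\qquad\|w_k^\delta-w^\star\|\le\|X_S^\dagger(y^\delta-y)\|+Cr^k.$$
*In finite dimension a certificate always exists, and no step-sizes satisfying Theorem 3(ii) are excluded. If $X$ is injective, every finitely supported $w^\star$ satisfies the hypotheses with $y=Xw^\star$.*

**Remark (Identifiability is necessary).** In finite dimension, let $y=Xw^\circ$ with $X$ injective on the support of $w^\circ$, and let the limit be non-degenerate. Suppose that $\operatorname{sign}(w_k^\delta)=\operatorname{sign}(w^\circ)$ along a sequence with $k\to\infty$ and $k\delta\to0$. By (7) below, $w_\infty$ is supported in the support of $w^\circ$. By Section 4.2, so is every solution of (2). Hence $w^\circ$ is the unique solution.

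**Remark (Gaussian designs).** Let $X$ have i.i.d. standard Gaussian entries, with $n=\lfloor p/2\rfloor$ and $|S|=\lfloor\alpha p\rfloor$ for a small fixed $\alpha$. Basis Pursuit needs only $O(|S|\log(p/|S|))$ measurements (Chandrasekaran et al., 2012), so it identifies $w^\star$ with probability tending to one. The irrepresentable condition needs about $2|S|\log(p-|S|)$ measurements (Wainwright, 2009), so it fails with probability tending to one. Corollary 5 covers this regime, with $\sigma$ drawn from any density. How small $\delta$ must be depends on the instance.

## 5 Analysis of small instances

The following examples can be checked by hand.

### 5.1 Comparison with Tikhonov regularization and Bregman iteration

Take
$$X=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad w^\star=(1,0),\qquad y^\delta=(1,\delta),\qquad\delta>0.$$
Since $X$ is invertible, Corollary 5 applies and CP finds the signs $(+,0)$ for small $\delta$. The Lasso never does, because (1) would require $2+\delta/\lambda\le1$.

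The Bregman iteration, of which (3) is a linearization, never does either. It satisfies
$$v_0=0,\qquad v_{k+1}=v_k+\sigma(y^\delta-Xw_{k+1}),\qquad X^\top v_{k+1}\in\partial\|\cdot\|_1(w_{k+1}).$$
If $w_{k+1,2}>0$, then $v_{k+1,2}=1-2v_{k+1,1}\ge-1$. Otherwise $v_{k+1,2}>v_{k,2}$. By induction $v_{k,2}\ge-1$, strictly whenever $w_{k,2}=0$. But the signs $(+,0)$ require $v_{k,1}=1$, and hence $v_{k,2}\le-1$.

### 5.2 Limits of Theorem 3(iii)

In both examples, $n=p=1$, $X=1$, $y=0$, $\tau=1$ and $\theta_0=0$. The set of certificates is $[-1,1]$.

**Exceptional step-sizes exist.** Take $J=|\cdot|$, $w_0=3$ and $\sigma=1/2$. Then $(w_1,\theta_1)=(2,1)$, and $(w_k,\theta_k)=(0,1)$ for $k\ge2$. The limit is degenerate.

**Polyhedrality cannot be dropped.** Take $J(w)=|w|+w^2/2$ and $w_0=17$, and put $u_k=w_k+\theta_{k-1}$. If $\theta_k>u_k>1$, then
$$w_{k+1}=\tfrac12(u_k-2\theta_k+1)<0,\qquad \theta_{k+1}>u_{k+1}=\tfrac12(u_k+1)>1.$$
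For $\sigma=1/2$ we find $(\theta_3,u_3)=(13/4,5/2)$. By continuity, $\theta_\infty=1$ for a whole interval of values of $\sigma$.

## 6 Conclusion

For polyhedral biases, the Chambolle–Pock algorithm is implicitly biased towards non-degenerate certificates. At low noise, early stopping therefore selects the correct model under identifiability alone, which the Lasso cannot do.

Two questions remain open. We give no quantitative lower bound on the distance from $g_\infty$ to the relative boundary of $G$, and hence no explicit noise threshold. Curved biases such as the nuclear norm are not covered, and Section 5.2 shows that curvature can change the answer.

## References

- Bauschke, Dao, Noll, Phan (2016). On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces. *J. Global Optim.*
- Chandrasekaran, Recht, Parrilo, Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.*
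- Demanet, Zhang (2016). Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit. arXiv:1301.0542.
- Díaz, Izquierdo Lehmann, Lu, Yang (2026). Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
- Ding, Yang (2026). A triangular log-det PDHG for semidefinite programming. arXiv:2611.03638.
- Fuchs (2004). On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory.*
- Gao, Molinari, Villa, Liang (2025). Model consistency of the iterative regularization of dual ascent for low-complexity regularization. arXiv:2504.11254.
- Güler, Ye (1993). Convergence behavior of interior-point algorithms. *Math. Program.*
- He, Yuan (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*
- Liang, Fadili, Peyré (2018). Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926.
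- Lu, Yang (2023). On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.
- Molinari, Massias, Rosasco, Villa (2020). Iterative regularization for convex regularizers. arXiv:2006.09859.
- Molinari, Massias, Rosasco, Villa (2022). Iterative regularization for low complexity regularizers. arXiv:2202.00420.
- *On finite identification in PDHG for linear programming.* Preprint, arXiv:2612.41255.
- Osher, Ruan, Xiong, Yao, Yin (2016). Sparse recovery via differential inclusions. arXiv:1406.7728.
- Peña, Vera, Zuluaga (2021). Linear convergence of the Douglas–Rachford algorithm via a generic error bound condition. arXiv:2111.06071.
- Robinson (1981). Some continuity properties of polyhedral multifunctions. *Math. Program. Study.*
- Rockafellar (1976). Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*
- Spingarn (1985). A primal-dual projection method for solving systems of linear inequalities. *Linear Algebra Appl.*
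- Tardivel, Bogdan (2022). On the sign recovery by LASSO, thresholded LASSO and thresholded basis pursuit denoising. *Scand. J. Stat.*
- Vaiter, Peyré, Fadili (2018). Model consistency of partly smooth regularizers. arXiv:1405.1004.
- Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inf. Theory.*
- Zhao, Yu (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.*

## Appendix A. Detailed discussion of related works

**• Explicit regularization.** Vaiter et al. (2018) show that model consistency of Tikhonov regularization is governed by the minimal norm certificate. Identifiability suffices for the Lasso if a separate thresholding step is added (Tardivel and Bogdan, 2022). Theorem 4 needs no such step.

**• Iterative regularization.** Molinari et al. (2020, 2022) prove error bounds for the averages of (3). The result closest to Theorem 4 is that of Gao et al. (2025), for dual gradient descent with a strongly convex bias. Comparing the noisy and exact runs to pass from non-degeneracy to model consistency is the strategy they use. The difference is that they assume non-degeneracy, while Theorem 3 proves it.

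**• Finite identification.** Liang et al. (2018), and Demanet and Zhang (2016) in their main theorem, assume a non-degenerate limit. Lu and Yang (2023) and Díaz et al. (2026) obtain identification results that allow degenerate limits. The preprint arXiv:2612.41255, which we could consult only in part, also studies finite identification for linear programs. We claim no novelty for the intermediate fact that the exact iterates identify the model of their limit. That fact does not give stability to noise, which depends on where the limit lies.

Lu and Yang report that degenerate limits are common in practice. This is compatible with Theorem 3(i), whose hypothesis fails at the zero initialization as soon as some $c_j\le0$.

**• Strict complementarity.** Selecting strictly complementary solutions is a classical property of interior point methods (Güler and Ye, 1993). Ding and Yang (2026) obtain it for a modified, log-det version of CP on semidefinite programs. The closest antecedent of Theorem 3(i) is Peña et al. (2021), who build on Spingarn (1985) and Bauschke et al. (2016). They show that Douglas–Rachford finds the maximal supports in the feasibility problem for a subspace and the orthant. Theorem 3 treats problems with an objective and general polyhedral biases.

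**• Proof technique.** The re-expansion of a power series with coefficients in a cone, used in Lemma 6, is borrowed from the classical proofs of Pringsheim's theorem and of Bernstein's theorem on absolutely monotone functions.

## Appendix B. Polyhedral functions and the Chambolle–Pock algorithm

We use the following standard facts. They also apply to the conjugate $J^*$, which is polyhedral.

- **(F1)** The map $\partial J$ takes finitely many values, all polyhedra. Each $\bar w\in\operatorname{dom}J$ has a neighborhood on which $\partial J(w)\subset\partial J(\bar w)$.
- **(F2)** For $\bar w\in\operatorname{dom}J$ and small $h$, we have $J(\bar w+h)=J(\bar w)+\sup_{g\in\partial J(\bar w)}\langle g,h\rangle$.
- **(F3)** The graph of $\partial J$ is a finite union of polyhedra, and $\operatorname{prox}_{\tau J}$ has finitely many affine pieces.

Following He and Yuan (2012), set
$$M=\begin{pmatrix}\mathrm{Id}/\tau&X^\top\\X&\mathrm{Id}/\sigma\end{pmatrix},\qquad B=\begin{pmatrix}0&X^\top\\-X&0\end{pmatrix},\qquad Az=\big(\partial J(w)\times\{y\}\big)+Bz.$$
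The operator $A$ is maximal monotone, and its zero set $Z$ consists of the solution–certificate pairs. With $\|z\|_M^2=\langle z,Mz\rangle$, Schur complements give
$$\|(w,\theta)\|_M^2\ge(1-\varepsilon)\max\Big\{\frac{\|w\|^2}\tau,\frac{\|\theta\|^2}\sigma\Big\},\qquad\|M^{-1}(0,v)\|_M^2\le\frac{\sigma\|v\|^2}{1-\varepsilon}. \tag{5}$$
By (3) and (4), for $k\ge1$,
$$M(z_k-z_{k+1})=(g_{k+1},y)+Bz_{k+1}\in Az_{k+1}. \tag{6}$$
So $z_{k+1}=Rz_k$, where $R=(M+A)^{-1}M$ is firmly nonexpansive for $\|\cdot\|_M$. Hence $z_k$ converges to a point of $Z$, weakly in infinite dimension (Rockafellar, 1976).

**Geometric convergence.** In finite dimension, the graph of $A$ is a finite union of polyhedra. By Robinson (1981), $\operatorname{dist}(z,Z)$ is then at most a constant times $\|a\|$ whenever $a\in Az$ is small enough. Let $d_k$ be the $M$-distance from $z_k$ to $Z$. For some $L$ and all large $k$,
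$$d_{k+1}^2\le L\|z_k-z_{k+1}\|_M^2\le L(d_k^2-d_{k+1}^2).$$
Fejér monotonicity gives $\|z_k-z_\infty\|_M\le2d_k$, so $z_k\to z_\infty$ geometrically.

**Stability.** We have $z_1^\delta=z_1$ and $z_{k+1}^\delta=R\big(z_k^\delta-M^{-1}(0,y^\delta-y)\big)$. By (5),
$$\|z_k^\delta-z_k\|_M\le k\delta\sqrt{\sigma/(1-\varepsilon)}. \tag{7}$$

## Appendix C. Proofs

### C.1 Lemmas and proof of Proposition 2

**Proof of Lemma 1.** (a) Let $g\in\partial J(w)\cap\operatorname{ri}G$. By monotonicity, the linear function $\langle\cdot,w-\bar w\rangle$ attains its maximum over $G$ at $g$. It is therefore constant on $G$, that is, $w-\bar w\in T$. Since $g$ is a subgradient at both points, every $g'\in G$ satisfies
$$J(w)-J(\bar w)=\langle g,w-\bar w\rangle=\langle g',w-\bar w\rangle.$$
This implies $g'\in\partial J(w)$.

(b) For small $\eta$, (F1) gives $\partial J(w)\subset G$. So $g$ is a point of $G$ close to $\bar g$, and hence lies in $\operatorname{ri}G$. Now apply (a). ∎

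**Lemma 6.** *Let $M$ be symmetric positive definite and $B$ skew-symmetric. Let $(e_k)_{k\ge0}$ tend to zero geometrically, and suppose that*
$$M(e_{k-1}-e_k)=q_k+Be_k,\qquad\langle e_i,q_k\rangle\le0\qquad\text{for all }i,k\ge1.$$
*If a linear form $\ell$ satisfies $\ell(e_k)\ge0$ for all $k\ge1$, then $\ell(e_k)=0$ for all $k\ge1$.*

**Proof.** Let $\mathcal C$ be the closed convex cone generated by $(e_k)_{k\ge1}$. Then $\ell\ge0$ on $\mathcal C$, and each $q_k$ lies in the polar cone $\mathcal C^\circ$.

Call $(a_m)_{m\ge0}$ a *$t$-chain* if, with the convention $a_{-1}=e_0$,
$$a_m\in\mathcal C\quad\text{and}\quad b_m:=\big((t-1)M-B\big)a_m+Ma_{m-1}\in\mathcal C^\circ\qquad\text{for all }m\ge0.$$
The sequence $a_m=e_{m+1}$ is a $0$-chain, with $b_m=q_{m+1}$.

*Step 1: chains with $t>1$ are bounded.* Since $B$ is skew, $\langle a_m,b_m\rangle\le0$ reads
$$(t-1)\|a_m\|_M^2\le-\langle a_m,Ma_{m-1}\rangle.$$
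By Cauchy–Schwarz and induction,
$$\|a_m\|_M\le\|e_0\|_M\,(t-1)^{-m-1}. \tag{8}$$

*Step 2: re-expansion.* Let $(a_m)$ be a $t$-chain. Suppose that $a(x)=\sum_m a_mx^m$ has radius of convergence larger than $h>0$. So does $b(x)=\sum_m b_mx^m$, and
$$b(x)=\big((t+x-1)M-B\big)a(x)+Me_0.$$
The Taylor coefficients of $a$ and $b$ at $x=h$ are
$$a'_m=\sum_{i\ge m}\binom im h^{i-m}a_i\in\mathcal C,\qquad b'_m=\sum_{i\ge m}\binom im h^{i-m}b_i\in\mathcal C^\circ.$$
Expanding the identity for $b(x)$ at $h$ gives $b'_m=((t+h-1)M-B)a'_m+Ma'_{m-1}$, with $a'_{-1}=e_0$. So $(a'_m)$ is a $(t+h)$-chain. Moreover $\ell(a'_0)\ge\ell(a_0)$.

*Step 3: continuation to infinity.* By geometric decay, Step 2 applies to the $0$-chain with some $h=t_1>1$. It yields a $t_1$-chain with
$$\ell(a_0)=\Lambda:=\sum_{m\ge0}t_1^m\,\ell(e_{m+1}).$$
By (8), Step 2 applies to any $t$-chain with $t>1$, taking $h=(t-1)/2$. Iterating, we obtain $t$-chains with $t\to\infty$ and $\ell(a_0)\ge\Lambda$. By (8), their first terms $a_0$ tend to zero. Hence $\Lambda\le0$, and all its nonnegative terms vanish. ∎

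**Proof of Proposition 2.** Apply (F1) to $J$ at $w_\infty$ and to $J^*$ at $g_\infty$. For all large $k$, this gives
$$g_k\in\partial J(w_\infty)\qquad\text{and}\qquad g_\infty\in\partial J(w_k). \tag{9}$$
Monotonicity for the pairs $(w_i,g_\infty)$ and $(w_\infty,g_k)$ yields $\langle w_i-w_\infty,g_k-g_\infty\rangle\le0$ for all large $i,k$.

For $N$ large, put $e_k=z_{N+k}-z_\infty$ and $q_k=(g_{N+k}-g_\infty,0)$. Subtracting $0=(g_\infty,y)+Bz_\infty$ from (6) gives the recursion of Lemma 6, and $e_k\to0$ geometrically by Appendix B. Apply that lemma to $\ell(e)=\varphi(z_\infty+e)$. ∎

### C.2 Proof of Theorem 3

Let $u_k=w_k/\tau+X^\top\theta_{k-1}$. This is a linear function of $z_k$, with limit $w_\infty/\tau-g_\infty$. By (4), for $k\ge0$,
$$2u_{k+1}=u_k+w_{k+1}/\tau-g_{k+1}. \tag{10}$$

**Case (i).** Here $w_{k+1}\ge0$ and $g_{k+1}\le c$, so (10) gives $2(u_{k+1}+c)\ge u_k+c$. Since $u_0+c>0$, we have $u_k+c>0$ for all $k$. By Proposition 2, no coordinate of $u_k+c$ tends to zero. Thus $w_\infty/\tau+(c-g_\infty)>0$, which is non-degeneracy.

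**Case (ii).** We first bound the iterates. We have $z_1=0$ and $(0,y)\in Az_1$. Monotonicity of $A$ and (6) give $\|z_2-z_1\|_M\le\|M^{-1}(0,y)\|_M$. Since $R$ is nonexpansive, the same bound holds for all later increments. By (5), for $k\ge1$,
$$\|Xw_k-y\|\le\frac{\|y\|}{1-\varepsilon},\qquad\|w_k-w_{k-1}\|\le\frac{\sqrt{\sigma\tau}\,\|y\|}{1-\varepsilon}.$$
Note that $\sqrt{\sigma\tau}\le1/\|X\|\le\|X^\dagger\|$. The assumption on $\tau$ then gives
$$\|X^\dagger Xw_k\|_1\le2\tau/3,\qquad\|w_k-w_{k-1}\|_\infty\le\tau/3.$$
By (4), $g_k=d+v$ with $\|d\|_\infty\le1/3$ and $v\in\operatorname{ran}X^\top$. In particular $\|v\|_\infty\le4/3$. Therefore
$$\|w_k\|_1=\langle g_k,w_k\rangle=\langle d,w_k\rangle+\langle v,X^\dagger Xw_k\rangle\le\tfrac13\|w_k\|_1+\tfrac89\tau,$$
so $\|w_k\|_\infty\le4\tau/3$.

It follows that $\|w_k/\tau-g_k\|_\infty\le1$. Indeed, the $j$-th entry has modulus $|g_{k,j}|$ if $w_{k,j}=0$, and $\big||w_{k,j}|/\tau-1\big|$ otherwise. Since $u_0=0$, (10) gives $\|u_k\|_\infty<1$ for all $k$.

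If the limit were degenerate, some $j$ would have $w_{\infty,j}=0$ and $|g_{\infty,j}|=1$. Then $1+g_{\infty,j}u_{k,j}$ would be positive for all $k$ and tend to zero, contradicting Proposition 2.

**Case (iii).** Suppose that the limit is degenerate for some $\sigma$. Let $G=\partial J(w_\infty)$ and $T=(G-G)^\perp$. Then $g_\infty$ lies on a facet of $G$. Let $(h,\beta)$ be its wall.

*Step 1: the primal iterates enter $w_\infty+T$.* Let $g\in G$. By (9) and monotonicity, $\langle g_\infty-g,w_k-w_\infty\rangle\ge0$ for large $k$. By Proposition 2, this quantity eventually vanishes. Finitely many vectors $g_\infty-g$ span $T^\perp$, so $w_k-w_\infty\in T$ for large $k$.

*Step 2: the wall is hit exactly.* We have $h\perp T$. So (4), Step 1 and (9) give, for large $k$,
$$\beta+\langle Xh,2\theta_k-\theta_{k-1}\rangle=\beta-\langle h,g_{k+1}\rangle\ge0.$$
Since $2\theta_k-\theta_{k-1}=\theta_{k-1}+2\sigma(Xw_k-y)$, the left side is an affine function of $z_k$. It vanishes at $z_\infty$. By Proposition 2, there is a finite $k$ with
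$$\beta+\langle Xh,2\theta_k-\theta_{k-1}\rangle=0. \tag{11}$$

*Step 3: counting.* The affine pieces of $\operatorname{prox}_{\tau J}$ do not depend on $\sigma$. Fix a sequence of $k$ pieces, each extended to an affine map on $\mathbb R^p$. Run (3) with these maps in place of the proximal map, for an arbitrary real $\sigma$. Then $\theta_k$ and $\theta_{k-1}$ are polynomials in $\sigma$, both equal to $\theta_0$ at $\sigma=0$.

The left side of (11) is thus a polynomial in $\sigma$ with constant term $\beta+\langle Xh,\theta_0\rangle\ne0$, and it has finitely many roots. The actual run follows one such sequence of pieces. There are countably many finite sequences and finitely many walls, so only countably many $\sigma$ give a degenerate limit. ∎

### C.3 Proof of Theorem 4

By uniqueness, $w_\infty=w^\star$. If $h\in T$ and $Xh=0$, then (F2) gives $J(w^\star+th)=J(w^\star)+t\langle g_\infty,h\rangle=J(w^\star)$ for small $t>0$. Hence $h=0$, so $X$ is injective on $T$.

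*Step 1: the model.* By Theorem 3, $g_\infty\in\operatorname{ri}G$. Let $\eta$ be given by Lemma 1(b). Choose $K\ge2$ such that $\|w_k-w^\star\|+\|g_k-g_\infty\|\le\eta/2$ for all $k\ge K$.

By (4), $g_k$ is a fixed linear function of $(z_{k-1},z_k)$. So (7) gives a constant $C_1$ with
$$\|w_k^\delta-w_k\|+\|g_k^\delta-g_k\|\le C_1k\delta.$$
Take $\kappa=\eta/(2C_1)$. Lemma 1(b) then gives $\partial J(w_k^\delta)=G$ for $K\le k\le\kappa/\delta$.

*Step 2: the oracle.* We may assume $K\delta\le\kappa$. Define $k_\delta$ as in (b), for any $y^\delta$, so that $k_\delta>\kappa/\delta$. For $K\le k<k_\delta$, Lemma 1(a) gives $x_k:=w_k^\delta-\hat w^\delta\in T$. Also $P_T(g_k^\delta-g_\infty)=0$, since both subgradients lie in $G$.

Put $\psi_k=\tau P_TX^\top(\theta_{k-1}^\delta-\theta_\infty)$ and $H=\sigma\tau P_TX^\top X|_T$. The dual update and the normal equations of $\hat w^\delta$ give
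$$\psi_{k+1}=\psi_k+Hx_k.$$
If also $k+1<k_\delta$, projecting (4) onto $T$ gives
$$x_{k+1}=x_k-(2\psi_{k+1}-\psi_k)=(\mathrm{Id}-2H)x_k-\psi_k.$$
On an eigenvector of $H$, with eigenvalue $\lambda\in[\sigma\tau\mu^2,\varepsilon]$, this recursion has matrix
$$\begin{pmatrix}1-2\lambda&-1\\\lambda&1\end{pmatrix}.$$
Its eigenvalues $1-\lambda\pm i\sqrt{\lambda(1-\lambda)}$ are distinct and have modulus $\sqrt{1-\lambda}\le r$. The starting value $(x_K,\psi_K)$ is bounded uniformly in $y^\delta$, by (7) and $\|\hat w^\delta-w^\star\|\le\delta/\mu$. Hence
$$\|x_k\|+\|\psi_{k+1}\|\le Cr^k\qquad\text{for }K\le k<k_\delta. \tag{12}$$
This proves (a).

*Step 3: the exit time.* For $K\le k<k_\delta$ we have $Xw_k^\delta-y\in XT$, and so
$$\Pi\theta_k^\delta=\Pi\theta_{k-1}^\delta-\sigma\delta\,\Pi\xi.$$
For $\delta=0$ this shows that $\Pi\theta_{K-1}=\Pi\theta_\infty$. By (7), $\Pi\theta_{K-1}^\delta=\Pi\theta_\infty+O(\delta)$. The component of $\theta_k^\delta-\theta_\infty$ in $XT$ is $O(\|\psi_{k+1}\|)$. With (12), we obtain uniformly for $K\le k<k_\delta$
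$$w_k^\delta=w^\star+O(\delta+r^k),\qquad\theta_k^\delta=\theta_\infty-\sigma\delta k\,\Pi\xi+O(\delta+r^k). \tag{13}$$

Let $\gamma(t)=g_\infty+tX^\top\Pi\xi$. Since $X^\top\Pi\xi\perp T$, this line lies in the affine hull of $G$. Hence $t^\star>0$, and $\gamma(t)\in\operatorname{ri}G$ for $0\le t<t^\star$.

Suppose that $\sigma\delta k_\delta>t>t^\star$ along a sequence $\delta\to0$. At $k=\lfloor t/(\sigma\delta)\rfloor$ we have $g_k^\delta\in G$. But (4) and (13) give $g_k^\delta\to\gamma(t)\notin G$, which is impossible because $G$ is closed.

Suppose instead that $\sigma\delta k_\delta\to t<t^\star$ along a sequence. Since $k_\delta\to\infty$, (3) and (13) give
$$w_{k_\delta}^\delta\to\operatorname{prox}_{\tau J}\big(w^\star+\tau\gamma(t)\big)=w^\star.$$
Then (4) gives $g_{k_\delta}^\delta\to\gamma(t)\in\operatorname{ri}G$. By Lemma 1(b), $\partial J(w_{k_\delta}^\delta)=G$ for small $\delta$, contradicting the definition of $k_\delta$. This proves (b). ∎

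### C.4 Proof of Corollary 5

On $\mathbb R^p$, we may replace the data space by $\operatorname{ran}X$ without changing the primal iterates. The result is then Theorem 4(a), because $\theta_0=0$ is admissible and $\hat w^\delta-w^\star=X_S^\dagger(y^\delta-y)$.

On $\ell_2(\mathbb N)$, relations (5)–(7) still hold and $z_k$ converges weakly to $z_\infty=(w^\star,\theta_\infty)$. Since $g_\infty\in\ell_2$, the set $\Gamma=\{j:|g_{\infty,j}|=1\}\supset S$ is finite, and $m=\sup_{j\notin\Gamma}|g_{\infty,j}|<1$. By (6), for $k\ge2$,
$$\|z_{k-1}-z_\infty\|_M^2-\|z_k-z_\infty\|_M^2\ge2\langle g_k-g_\infty,w_k-w^\star\rangle\ge2(1-m)\sum_{j\notin\Gamma}|w_{k,j}|.$$
So the parts of the $w_k$ outside $\Gamma$ are absolutely summable in $k$. Hence $w_k$ converges strongly, and so does the component of $\theta_k$ orthogonal to $\operatorname{ran}X_\Gamma$. The remaining component of $\theta_k$ is finite dimensional, so it also converges strongly.

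Thus $g_k\to g_\infty$ in $\ell_2$, and $w_k$ is supported in $\Gamma$ for large $k$. Each earlier $w_k$ is a soft-thresholded $\ell_2$ sequence, so it has finite support. The whole exact run is therefore supported in a finite set $I\supset\Gamma$, and it coincides with the run for $X_I$.

If $\Gamma\ne S$, then $\sigma$ is exceptional for $X_I$ in the sense of Theorem 3(iii). There are countably many finite sets $I$, so $\Gamma=S$ for all but countably many $\sigma$.

For such $\sigma$, the conclusion of Lemma 1(b) holds at $(w^\star,g_\infty)$ with any positive $\eta<\min\{1-m,\min_{j\in S}|w^\star_j|\}$. Uniqueness again makes $X_S$ injective, and Steps 1 and 2 of Section C.3 apply unchanged.

Finally, let $X$ be injective. Uniqueness is immediate. The range of $X^\top$ is dense, so we can choose $\theta$ with $-X^\top\theta$ arbitrarily close to $\operatorname{sign}(w^\star)$ in $\ell_2$. Since $X_S^\top$ is onto, a small correction of $\theta$ gives equality on $S$ while keeping all other entries below $1$ in modulus. The corrected $\theta$ is a certificate. ∎
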